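\documentclass[12pt,a4paper]{article}

\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\newcommand{\T}{\top}
\newcommand{\Fro}{\mathrm{Fro}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ve}{\boldsymbol{e}}
\newcommand{\vg}{\boldsymbol{g}}
\newcommand{\vh}{\boldsymbol{h}}
\newcommand{\vu}{\boldsymbol{u}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\vw}{\boldsymbol{w}}
\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\vy}{\boldsymbol{y}}
\newcommand{\vd}{\boldsymbol{\delta}}

\begin{document}

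\title{Sharp Error Analysis of Multi-class\\Approximate Volume Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
\emph{Multi-class approximate volume regularization} (MAVR) implements the large volume principle by minimizing a quadratic function on a sphere. Its known error bound is one-sided, grows with the total variance of the noise, and assumes that a random Lagrange multiplier stays away from the spectrum. In this paper, we drop that assumption and determine the error from both sides. For independent noise of bounded kurtosis, the root mean squared error equals that of an explicit linear estimator, up to a remainder of the order of the noise in a \emph{single} coordinate. This holds for every spectrum, ground truth and choice of hyperparameters. For Gaussian noise we obtain the best possible tail bound on the distance to a linear estimator. We also prove that, for arbitrary zero-mean noise, MAVR with the correct radius has at most $4$ times the risk of its unconstrained version, and that the constant $4$ is optimal.
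\end{abstract}

\section{Introduction}

The \emph{large volume principle} of \citet{vapnik82} favors labelings that are produced by a large part of the hypothesis space. \citet{elyaniv08} made it computable for binary problems, and \citet{niu14} carried it over to multi-class, multi-label and serendipitous problems. Their method, \emph{multi-class approximate volume regularization} (MAVR), minimizes a regularized squared loss over a sphere. Without the sphere it becomes a linear smoother, which includes the method of \citet{zhou03} as a special case.

The sphere makes MAVR hard to analyze. The solution is a resolvent applied to the labels, and the resolvent is evaluated at a Lagrange multiplier that depends on the same labels. The distance from this multiplier to the spectrum, which we call the \emph{gap}, can be arbitrarily small. The accuracy theorem of \citet[Theorem~4]{niu14} assumes a positive lower bound on the gap for all possible labels. This excludes nondegenerate Gaussian noise, for example. Their bound also contains the total variance of the noise, so it shows no benefit from smoothing.

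The closest later work concerns the same optimization in the denoising of modulo samples. Improving on \citet{cucuringu20}, \citet{tyagi22} proved upper bounds that do show a benefit from smoothing, for a particular noise model and under conditions on the smoothness and the noise level. For least squares under a \emph{convex} constraint, \citet{chatterjee14} identified the main term of the error. On the sphere, \citet{fyodorov14} and \citet{dembo15} studied the optimal \emph{value} for a centered random linear term, as the dimension grows and the spectral distribution converges. The idea of replacing a random multiplier by the root of a deterministic equation is familiar from such spherical models, and dimension-free deterministic equivalents are known for ridge regression with random design \citep{cheng24}. None of these results determines the risk of MAVR on a given instance.

In this paper, we show that MAVR stays close to a linear estimator with a \emph{deterministic} gap. The distance between them is at most of the order of the noise that this estimator passes in one coordinate, whatever the dimension and the spectrum. This is our main result (Theorems~\ref{thm:error} and~\ref{thm:gauss}). For isotropic Gaussian noise, it gives the risk within the factors $(1\pm d^{-1/2})^2$, where $d$ is an effective dimension. The same technique yields a stability bound with no assumed gap (Theorem~\ref{thm:stable}). A separate argument gives the optimal constant in the comparison of constrained and unconstrained MAVR, assuming only that the noise has zero mean and finite variance (Theorem~\ref{thm:four}).

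Section~2 recalls MAVR, and Section~3 introduces the deterministic gap. The theorems are stated in Section~4 and applied in Section~5. Their proofs are collected in the appendix.

\section{Multi-class Approximate Volume Regularization}

We recall here what is needed from \citet{niu14}: the volume approximation, the optimization problem, and the known bounds.

Consider $n$ data and $c$ labels. Symmetric matrices $Q\in\bR^{n\times n}$ and $P\in\bR^{c\times c}$ describe the relations among the data and among the labels. We require only that they be positive semi-definite, so that $Q$ may be a graph Laplacian. A hypothesis is a \emph{soft response matrix} $H\in\bR^{n\times c}$. We write $\vh=\vect(H)$, and likewise for other matrices. Thus $\|\vh\|=\|H\|_\Fro$, where $\|\cdot\|$ is the Euclidean norm. With $A=P\otimes Q$, the \emph{volume approximation} is
\[ V(H):=\frac{\tr(H^\T QHP)}{\|H\|_\Fro^2}=\frac{\vh^\T A\vh}{\|\vh\|^2}, \]
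and a small value indicates a large-volume region. Given a label matrix $Y\in\bR^{n\times c}$ and parameters $\gamma,\tau>0$, MAVR solves
\begin{equation}
\label{eq:mavr}
\min_{\vh\in\bR^{nc}}\;\|\vy-\vh\|^2+\gamma\vh^\T A\vh\qquad\mathrm{s.t.}\;\;\|\vh\|=\tau.
\end{equation}
\emph{Unconstrained MAVR} omits the constraint and returns $(I+\gamma A)^{-1}\vy$.

Let $\lambda_1$ be the smallest eigenvalue of $A$, and let $M:=\gamma(A-\lambda_1I)$, which is positive semi-definite and singular. We use the classical characterization of the minimizers \citep{forsythe65,hager01}: $\vh$ is globally optimal for \eqref{eq:mavr} if and only if there is a number $\mu$ such that
\begin{equation}
\label{eq:kkt}
(M+\mu I)\vh=\vy,\qquad\|\vh\|=\tau,\qquad\mu\ge0.
\end{equation}
We call $\mu$ the \emph{gap}. In terms of the multiplier $\rho$ of \citet{niu14}, it is $\gamma\lambda_1-\rho$. If $\mu=0$ there may be several minimizers, and our results hold for any measurable choice among them.

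\citet{niu14} assume that $\mu\ge C_{\gamma,\tau}>0$ for every possible $Y$. Their stability bound is
\begin{equation}
\label{eq:old-stable}
\|H-H'\|_\Fro\le\|Y-Y'\|_\Fro/C_{\gamma,\tau}+\|Y\|_\Fro\|Y'\|_\Fro/(\tau C_{\gamma,\tau}^2).
\end{equation}
When $Y$ is a ground truth $H^*$ plus noise with covariance $\Sigma$, their bound on $\bE\|H-H^*\|_\Fro$ consists of two bias terms proportional to $\|H^*\|_\Fro/C_{\gamma,\tau}$ and the noise term $\sqrt{\tr\Sigma}/C_{\gamma,\tau}$. Note that \eqref{eq:kkt} implies $\mu\le\|\vy\|/\tau$. Hence no $C_{\gamma,\tau}$ exists if $\vy$ can come arbitrarily close to the origin.

\section{Deterministic Gaps}

In this section, we define the quantities that take the place of $C_{\gamma,\tau}$.

\subsection{Problem settings}

Throughout, $Y=H^*+E$, where $H^*\ne0$ is fixed and $\ve=\vect(E)$ has zero mean and finite covariance $\Sigma$. The \emph{risk} of MAVR is
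\[ \cR:=\bE\|H-H^*\|_\Fro^2. \]
We distinguish three settings.
\begin{itemize}
\setlength{\itemsep}{0em}
\item \emph{Independent noise}: the entries $e_k$ are independent, with variances $\sigma_k^2\le\sigma^2$ and finite fourth moments. Apart from the fourth moments, this includes the model of \citet{niu14}, where $\sigma_k$ takes two values.
\item \emph{Gaussian noise}: $\ve\sim\cN(0,\Sigma)$ with $0\prec\Sigma\preceq\sigma^2I$. The entries may be correlated.
\item \emph{Arbitrary noise}: nothing more is assumed. This includes the transductive setting, where a random subset of fixed size is labeled.
\end{itemize}

\subsection{Definitions}

For $m>0$, let $G_m:=(M+mI)^{-1}$. The linear estimator $G_m\vy$ has the explicit risk
\begin{equation}
\label{eq:R}
R(m):=\|(G_m-I)\vh^*\|^2+\tr(G_m\Sigma G_m).
\end{equation}
Unconstrained MAVR is the case $m=1+\gamma\lambda_1$. We define the \emph{effective dimension} by $d(m):=m^2\tr(G_m^2)$. It is at least $\dim\ker M$, which is at least $c$ if $Q$ is a graph Laplacian or $P=I_c$.

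The \emph{mean gap} $\bar\mu$ is the value of $m>0$ at which the constraint holds on average:
\begin{equation}
\label{eq:mean-gap}
\psi(m):=\bE\|G_m\vy\|^2=\|G_m\vh^*\|^2+\tr(G_m\Sigma G_m)=\tau^2.
\end{equation}
The function $\psi$ is continuous and decreases strictly to zero, so there is at most one root. A root exists whenever $\vy$ is not almost surely orthogonal to $\ker M$, because then $\psi(m)\to\infty$ as $m\to0$. In particular, it exists if $\Sigma\succ0$. It also exists whenever $C_{\gamma,\tau}$ does. In that case $\|G_{C_{\gamma,\tau}}\vy\|\ge\|G_\mu\vy\|=\tau$, and therefore
\begin{equation}
\label{eq:gap-compare}
\bar\mu\ge C_{\gamma,\tau}.
\end{equation}
Statements involving $\bar\mu$ exclude only the degenerate case where \eqref{eq:mean-gap} has no root.

Let $L:=\bar\mu G_{\bar\mu}$, so that $0\prec L\preceq I$. For independent noise, we measure the noise in a single coordinate by
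\begin{equation}
\label{eq:kappa}
\kappa^2:=6\sigma^2+\max_k\,L_{kk}\Var(e_k^2)/\sigma_k^2,
\end{equation}
with $0/0=0$. If $\bE e_k^4\le K\sigma_k^4$ for all $k$, where $K\ge1$, then $\kappa^2\le(K+5)\sigma^2$.

For Gaussian noise we also use the \emph{median gap} $\mu_\circ$, which is the solution $m>0$ of
\[ \bP(\|G_m\vy\|\le\tau)=1/2. \]
It always exists and is unique. Indeed, the ellipsoids $\{\vv\mid\|G_m\vv\|\le\tau\}$ grow strictly and continuously with $m$, their volume vanishes as $m\to0$, and they exhaust $\bR^{nc}$ as $m\to\infty$.

\section{Theoretical Analyses}

We begin with stability, then determine the risk, and finally compare MAVR with its unconstrained version. In all the bounds, $P$, $Q$, $\gamma$, $\tau$ and $H^*$ are arbitrary.

\subsection{Stability}

Stability is well understood for convex transductive regularization \citep{cortes08}. The theorem below treats the sphere. Its first part follows from a standard monotonicity argument, and its second part needs no lower bound on the gap.

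\begin{theorem}[Stability of MAVR]
\label{thm:stable}
Let $(H,\mu)$ and $(H',\mu')$ satisfy \eqref{eq:kkt} for $Y$ and $Y'$ respectively. Then,
\begin{equation}
\label{eq:stable1}
(\mu+\mu')\|H-H'\|_\Fro\le2\|Y-Y'\|_\Fro.
\end{equation}
If $Y$ is generated with independent noise, there is a function $\xi$ of $Y$ with $\bE\xi^2\le16\kappa^2/\bar\mu^2$ such that, simultaneously for all $Y'\in\bR^{n\times c}$,
\begin{equation}
\label{eq:stable2}
\|H-H'\|_\Fro\le(2/\bar\mu)\|L^{1/2}(\vy-\vy')\|+\xi.
\end{equation}
\end{theorem}

By \eqref{eq:stable1}, the second term of \eqref{eq:old-stable} can be deleted. In \eqref{eq:stable2}, $Y'$ may be chosen by an adversary who has seen $Y$, and changes along the short principal axes of the hypothesis space are damped by $L^{1/2}$.

\subsection{Accuracy}

We do not need the random gap to concentrate. When it fluctuates widely, little of the solution lies in the directions that are sensitive to it. The two effects cancel, which leads to the main theorem.

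\begin{theorem}[Accuracy of MAVR]
\label{thm:error}
For independent noise,
\begin{equation}
\label{eq:coupling}
\bE\|\vh-G_{\bar\mu}\vy\|^2\le2\kappa^2/\bar\mu^2,
\end{equation}
and consequently
\begin{equation}
\label{eq:error}
\left|\sqrt{\cR}-\sqrt{R(\bar\mu)}\right|\le\sqrt2\,\kappa/\bar\mu.
\end{equation}
In particular, if $\Sigma=\sigma^2I$ with $\sigma>0$ and $\bE e_k^4\le K\sigma^4$ for all $k$, then
\[ \left|\sqrt{\cR/R(\bar\mu)}-1\right|\le\sqrt{2(K+5)/d(\bar\mu)}. \]
\end{theorem}

Let us compare this with the accuracy theorem of \citet{niu14}. Firstly, \eqref{eq:error} is a lower bound as well as an upper bound, with leading constant one. Secondly, it assumes neither $C_{\gamma,\tau}$, nor a bound on $V(H^*)$, nor a bound on $\bE\|Y\|_\Fro^2$. The only added assumption is on the fourth moments. Thirdly, the noise term is now $\sqrt{\tr(L\Sigma L)}/\bar\mu$. By \eqref{eq:gap-compare} it never exceeds $\sqrt{\tr\Sigma}/C_{\gamma,\tau}$, and it involves the effective dimension instead of $nc$.

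For Gaussian noise, the median gap gives the optimal constant and a tail bound. Let $\Phi$ be the standard normal distribution function.

\begin{theorem}[Accuracy of MAVR under Gaussian noise]
\label{thm:gauss}
For Gaussian noise and every $t\ge0$,
\begin{equation}
\label{eq:tail}
\bP\big(\|\vh-G_{\mu_\circ}\vy\|>t\sigma/\mu_\circ\big)\le2(1-\Phi(t)),
\end{equation}
and for no $t$ can the right-hand side be replaced by a smaller number. Consequently, $|\sqrt{\cR}-\sqrt{R(\mu_\circ)}|\le\sigma/\mu_\circ$. If $\Sigma=\sigma^2I$, then with $d=d(\mu_\circ)$,
\begin{equation}
\label{eq:ratio}
(1-d^{-1/2})^2R(\mu_\circ)\le\cR\le(1+d^{-1/2})^2R(\mu_\circ).
\end{equation}
\end{theorem}

For instance, if $c\ge2$ and $Q$ is any graph Laplacian, then $d\ge2$, and \eqref{eq:ratio} places $\cR/R(\mu_\circ)$ between $1/12$ and $3$. The ratio tends to one as $d$ grows, uniformly in everything else.

\subsection{Comparison with unconstrained MAVR}

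The bounds of \citet{niu14} favor unconstrained MAVR, whereas their experiments often favor the constrained method. The next theorem gives the exact worst-case cost of the constraint. Denote the risk of unconstrained MAVR with regularization parameter $\beta$ by
\[ U(\beta):=\bE\|(I+\beta A)^{-1}\vy-\vh^*\|^2. \]

\begin{theorem}[Cost of the constraint]
\label{thm:four}
Let $r=\|H^*\|_\Fro$ and $\beta=\gamma\tau/r$. For arbitrary noise,
\begin{equation}
\label{eq:four}
\cR\le(\tau-r)^2+4(\tau/r)U(\beta).
\end{equation}
In particular, $\cR\le4U(\gamma)$ if $\tau=r$. For any given $\gamma$ and any singular $A$, this is false with a constant smaller than $4$. Moreover, if $V(H^*)\le C_h$ and $S_\beta:=(I+\beta(A-\lambda_1I))^{-1}$, then
\begin{equation}
\label{eq:explicit}
\frac{\cR-(\tau-r)^2}{\tau r}=\bE\left\|\frac H\tau-\frac{H^*}r\right\|_\Fro^2
\le\beta(C_h-\lambda_1)+\frac{4\tr(S_\beta\Sigma S_\beta)}{r^2}.
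\end{equation}
\end{theorem}

The term $(\tau-r)^2$ is incurred by every estimator of norm $\tau$. If $A=0$, the factor $4$ is the elementary fact that Euclidean projection onto a set at most doubles the distance to a point of that set. In general, however, MAVR projects the unconstrained solution in the metric $I+\gamma A$, whose condition number is unbounded.

We note that the first term of \eqref{eq:explicit} contains the regularization parameter, while the bias term $(C_h/4)r^2$ printed in \citet[Theorem~4]{niu14} for unconstrained MAVR does not. That term needs a factor $\gamma$ as well. For $E=0$, $A=\lambda I$ and $\gamma=1/\lambda$, the squared error is $r^2/4$ however small $C_h=\lambda$ is.

\section{Applications}

In this section, we evaluate the theorems in two situations.

\subsection{Multi-class learning}

Let $n\ge2$ and $P=I_c$. Let $Y^*\in\{0,1\}^{n\times c}$ indicate the true class of each point, and obtain $Y$ by setting the unlabeled rows to zero. If each point is labeled with probability $p$, then $Y$ has mean $H^*=pY^*$. A point is classified by the largest entry in its row of $H$. Denote the eigenvalues of $Q$ by $\lambda_{Q,1},\ldots,\lambda_{Q,n}$.

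\begin{corollary}
\label{cor:multi}
(a) Suppose that a uniformly random subset of $l\ge1$ points is labeled, and let $\beta=\gamma\tau\sqrt n/l$. The expected fraction of the $n$ points that MAVR misclassifies is at most
\[ 2\beta\,(V(Y^*)-\lambda_1)+\frac8l\sum_{i=1}^n\frac1{(1+\beta(\lambda_{Q,i}-\lambda_1))^2}. \]
(b) Suppose that the points are labeled independently with probability $p\in(0,1)$. Then $\bar\mu$ exists, and with $d_Q=d(\bar\mu)/c$,
\[ \left(\sqrt{\cR/R(\bar\mu)}-1\right)^2\le\frac{12}{d_Q}+\frac{2\max_kL_{kk}}{p(1-p)\,d_Q}. \]
\end{corollary}

Part (a) balances a cut term against a trace term, as do the bounds of \citet{johnson07} for convex graph regularization. It shows that with the radius $\tau=\sqrt l$ used by \citet{niu14}, the relevant regularization parameter is $\gamma\sqrt{n/l}$. In part (b), if the diagonal entries of $L$ are $O(d_Q/n)$ and $p\le1/2$, the right-hand side is $O(1/d_Q+1/(np))$. The risk formula can therefore remain accurate when a vanishing fraction of the data is labeled.

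\subsection{Ground truth on a principal axis}

Let $\tau=\|\vh^*\|=1$, $M\vh^*=m^*\vh^*$ and $\ve\sim\cN(0,\sigma^2I)$, so that $\sqrt2\kappa\le4\sigma$. With $g=1/(m^*+\bar\mu)$ and $v=\sigma^2\tr(G_{\bar\mu}^2)$, Eqs.~\eqref{eq:mean-gap} and \eqref{eq:R} give
\begin{equation}
\label{eq:axis}
g^2+v=1,\qquad R(\bar\mu)=2-2g\le2v.
\end{equation}

Firstly, fix $M$, let $D=\dim\ker M$, and let $\sigma\to0$. By \eqref{eq:axis}, $\bar\mu\to\max\{1-m^*,0\}$, and for $m^*=1$ the first equation gives $2\bar\mu\sim D\sigma^2/\bar\mu^2$. Hence,
\[
R(\bar\mu)\sim\begin{cases}
\sigma^2\tr(G_{1-m^*}^2)&\text{if }m^*<1,\\
(4D\sigma^2)^{1/3}&\text{if }m^*=1,\\
2-2/m^*&\text{if }m^*>1.
\end{cases}
\]
Theorem~\ref{thm:error} gives $|\sqrt{\cR/R(\bar\mu)}-1|\le4/\sqrt D$ throughout this phase transition, although the gap tends to zero in the last two cases.

Secondly, Theorem~\ref{thm:four} has no converse, even if unconstrained MAVR is tuned optimally. Let $P=I_2$ and $n=q^2+2$ for an integer $q\ge2$. Let $Q$ have the eigenvalues $0,1,q,\ldots,q$, let $A\vh^*=\vh^*$, and let $\sigma=1/q$. Considering $\beta\ge q^{-1/2}$ and $\beta<q^{-1/2}$ separately, we find for every $\beta\ge0$ that
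\[ U(\beta)\ge\Big(\frac\beta{1+\beta}\Big)^2+\frac1{(1+\beta q)^2}\ge\frac1{(1+\sqrt q)^2}\ge\frac1{4q}. \]
For MAVR with $\gamma=1/2$, Eq.~\eqref{eq:axis} implies $\bar\mu\ge1/2$, and hence $v\le2(4+1+4)/q^2$. By \eqref{eq:error}, $\sqrt\cR\le6/q+8/q$. Thus MAVR has risk $O(n^{-1})$, while the unconstrained risk is at least of order $n^{-1/2}$.

\section{Conclusions}

We replaced the assumed gap in the analysis of MAVR by the root of a scalar equation. This determines the root mean squared error up to the noise in one coordinate, and it gives stability without a lower bound on the gap. With the correct radius, the constraint increases the risk by a factor of at most $4$, which is optimal, and it can reduce the risk by a factor of order $\sqrt n$.

\appendix
\section{Proofs}

Theorems~\ref{thm:stable} and~\ref{thm:error} both rest on the following lemma.

\begin{lemma}
\label{lem:gap}
Consider independent noise, and define
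\[ \bar\vh=G_{\bar\mu}\vy,\qquad Z=\|\bar\vh\|^2-\tau^2,\qquad
\theta=\frac{|\mu-\bar\mu|}{\mu+\bar\mu},\qquad\zeta=\sqrt{\theta|Z|}. \]
Then,
\begin{enumerate}
\setlength{\itemsep}{0em}
\item[(i)] $\|\vh-\bar\vh\|\le\zeta$;
\item[(ii)] $\|L^{-1/2}(\vh-\bar\vh)\|\le\sqrt2\,\zeta$ whenever $\mu\le\bar\mu$;
\item[(iii)] $\bE\zeta^2\le2\kappa^2/\bar\mu^2$.
\end{enumerate}
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:gap}}

Let $a=\mu/\bar\mu\ge0$, so that $\theta=|a-1|/(a+1)\le1$. We first use coordinates in an orthonormal eigenbasis of $M$, and denote the eigenvalues of $L$ by $\ell_i\in(0,1]$. By \eqref{eq:kkt}, $\bar\vh=G_{\bar\mu}(M+\mu I)\vh$, that is,
\[ \bar h_i=t_ih_i,\qquad t_i=1+\ell_i(a-1). \]
Every $t_i$ lies between $1$ and $a$. Hence the numbers $t_i^2-1$ have a common sign, and
\[ |Z|=\sum_i|t_i^2-1|\,h_i^2. \]
The function $|t-1|/(t+1)$ increases as $t\ge0$ moves away from $1$. Thus $|t_i-1|\le\theta(t_i+1)$ and $(t_i-1)^2\le\theta|t_i^2-1|$, which proves (i). If $a\le1$, then
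\[ \sum_i\frac{(1-t_i)^2}{\ell_i}h_i^2=(1-a)\sum_i(1-t_i)h_i^2\le(1-a)|Z|\le2\theta|Z|, \]
which proves (ii).

For (iii), let $T=\bar\vh^\T L\bar\vh$ and $W=\bE T$. We have $W>0$, because $L\succ0$ and $\bE\|\bar\vh\|^2=\tau^2$. Since $0\le t_i\le1+a$,
\[ |t_i^2-1|=\theta\ell_i(1+a)(1+t_i)\ge\theta\ell_it_i^2, \]
and so $\theta T\le|Z|$. It follows that $\theta W\le|Z|+|T-W|$. By \eqref{eq:mean-gap}, $\bE Z=0$, and the Cauchy--Schwarz inequality gives
\begin{equation}
\label{eq:zeta}
\bE\zeta^2\le\frac{\Var Z+\sqrt{\Var Z\,\Var T}}W.
\end{equation}

It remains to bound the variances of $\bar\mu^2\|\bar\vh\|^2=\vy^\T L^2\vy$ and $\bar\mu^2T=\vy^\T L^3\vy$. We return to the original coordinates, in which the noise is independent. For $B\in\{L^2,L^3\}$,
\[ \vy^\T B\vy-\bE[\vy^\T B\vy]=\sum_k\big[2(B\vh^*)_ke_k+B_{kk}(e_k^2-\sigma_k^2)\big]+2\sum_{j<k}B_{jk}e_je_k. \]
The brackets and the products $e_je_k$ are pairwise uncorrelated. We have $B^2\preceq L^3$, and
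\[ B_{kk}^2\le\big((L^2)_{kk}\big)^2\le L_{kk}(L^3)_{kk} \]
by the Cauchy--Schwarz inequality. The $k$-th bracket vanishes if $\sigma_k=0$. Otherwise its variance is at most
\begin{align*}
&\Big(2\sigma_k|(B\vh^*)_k|+\sqrt{L_{kk}(L^3)_{kk}\Var(e_k^2)}\Big)^2\\
&\qquad\le\Big(4\sigma_k^2+L_{kk}\Var(e_k^2)/\sigma_k^2\Big)\Big((B\vh^*)_k^2+(L^3)_{kk}\sigma_k^2\Big).
\end{align*}
The first factor is at most $\kappa^2-2\sigma^2$. The second factors sum to at most
\[ \vh^{*\T}L^3\vh^*+\tr(L^3\Sigma)=\bar\mu^2W. \]
The off-diagonal terms contribute
\[ 4\sum_{j<k}B_{jk}^2\sigma_j^2\sigma_k^2\le2\sigma^2\tr(B^2\Sigma)\le2\sigma^2\bar\mu^2W. \]
Therefore $\Var(\vy^\T B\vy)\le\kappa^2\bar\mu^2W$, so both $\Var Z$ and $\Var T$ are at most $\kappa^2W/\bar\mu^2$. Substituting into \eqref{eq:zeta} cancels $W$ and proves (iii). \qed

\subsection{Proof of Theorem~\ref{thm:stable}}

Let $\vd=\vh-\vh'$. By \eqref{eq:kkt},
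\[ \vy-\vy'=\Big(M+\frac{\mu+\mu'}2I\Big)\vd+\frac{\mu-\mu'}2(\vh+\vh'). \]
Since $\|\vh\|=\|\vh'\|$, the vector $\vd$ is orthogonal to $\vh+\vh'$. Hence,
\begin{equation}
\label{eq:monotone}
\vd^\T(\vy-\vy')=\vd^\T\Big(M+\frac{\mu+\mu'}2I\Big)\vd,
\end{equation}
and \eqref{eq:stable1} follows from $M\succeq0$. Taking $Y'=Y$ shows that the gap is determined by $Y$: either $\mu=\mu'=0$, or $\vh=\vh'$ and then $\mu=\mu'$ by \eqref{eq:kkt}. Thus $\xi:=2\sqrt2\,\zeta$ is a function of $Y$, and $\bE\xi^2\le16\kappa^2/\bar\mu^2$ by Lemma~\ref{lem:gap}(iii).

Suppose that $\mu\ge\bar\mu$. The matrix in \eqref{eq:monotone} is then at least $(M+\bar\mu I)/2=(\bar\mu/2)L^{-1}$. Since $\vd^\T(\vy-\vy')\le\|L^{-1/2}\vd\|\,\|L^{1/2}(\vy-\vy')\|$, we obtain
\begin{equation}
\label{eq:weighted}
\|\vd\|\le\|L^{-1/2}\vd\|\le(2/\bar\mu)\|L^{1/2}(\vy-\vy')\|.
\end{equation}
Next, suppose that $\mu<\bar\mu$. The pair $(\vh,\bar\mu)$ satisfies \eqref{eq:kkt} for $\vy''=(M+\bar\mu I)\vh$, so \eqref{eq:weighted} holds with $\vy''$ in place of $\vy$. Moreover, $\vy''-\vy=\bar\mu L^{-1}(\vh-\bar\vh)$, and Lemma~\ref{lem:gap}(ii) gives
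\[ (2/\bar\mu)\|L^{1/2}(\vy''-\vy)\|=2\|L^{-1/2}(\vh-\bar\vh)\|\le\xi. \]
The triangle inequality now yields \eqref{eq:stable2}. \qed

\subsection{Proof of Theorem~\ref{thm:error}}

Inequality \eqref{eq:coupling} follows from parts (i) and (iii) of Lemma~\ref{lem:gap}. The triangle inequality for the norm $(\bE\|\cdot\|^2)^{1/2}$, applied to $\vh-\vh^*$ and $G_{\bar\mu}\vy-\vh^*$, gives \eqref{eq:error}. If $\Sigma=\sigma^2I$, then $R(\bar\mu)\ge\sigma^2d(\bar\mu)/\bar\mu^2$. Dividing \eqref{eq:error} by $\sqrt{R(\bar\mu)}$ and using $\kappa^2\le(K+5)\sigma^2$ proves the last claim. \qed

\subsection{Proof of Theorem~\ref{thm:gauss}}

Write $G=G_{\mu_\circ}$, and let $\cS=\{\vw\mid\|G\vw\|=\tau\}$. On the sphere $\|\vv\|=\tau$, the objective of \eqref{eq:mavr} at $\vv$ differs by a constant from
\[ (\vv-G\vy)^\T G^{-1}(\vv-G\vy). \]
Let $\vw$ be a point of $\cS$ nearest to $\vy$. Since $G\vw$ is feasible and $G\preceq I/\mu_\circ$,
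\begin{align*}
\mu_\circ\|\vh-G\vy\|^2&\le(\vh-G\vy)^\T G^{-1}(\vh-G\vy)\\
&\le(\vw-\vy)^\T G(\vw-\vy)\le\|\vw-\vy\|^2/\mu_\circ.
\end{align*}
Hence $\|\vh-G\vy\|\le\dist(\vy,\cS)/\mu_\circ$.

We use the Gaussian isoperimetric inequality \citep{borell75,sudakov78}: if $\vg$ is a standard Gaussian vector and $F$ is a closed set with $\bP(\vg\in F)\ge1/2$, then $\bP(\dist(\vg,F)>t)\le1-\Phi(t)$ for $t\ge0$. The vector $\vy$ is distributed as $\vh^*+\Sigma^{1/2}\vg$, which is a $\sigma$-Lipschitz function of $\vg$. Therefore $\bP(\vy\in F)\ge1/2$ implies $\bP(\dist(\vy,F)>t\sigma)\le1-\Phi(t)$. By the definition of $\mu_\circ$, this applies to both
\[ F_1=\{\vw\mid\|G\vw\|\le\tau\}\quad\textrm{and}\quad F_2=\{\vw\mid\|G\vw\|\ge\tau\}. \]
Since $\dist(\vy,\cS)=\max\{\dist(\vy,F_1),\dist(\vy,F_2)\}$, the union bound gives \eqref{eq:tail}.

Integrating \eqref{eq:tail} yields $\bE\|\vh-G\vy\|^2\le\sigma^2/\mu_\circ^2$. The two statements on $\cR$ follow as in the proof of Theorem~\ref{thm:error}, where $d\ge1$ allows us to square the lower bound.

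For optimality, take $M=0$, $\Sigma=\sigma^2I$ and $\tau=\|\vh^*\|$. Then $\vh=\tau\vy/\|\vy\|$, the number $\mu_\circ\tau$ is the median of $\|\vy\|$, and
\[ \mu_\circ\|\vh-G\vy\|=\big|\,\|\vy\|-\mu_\circ\tau\big|. \]
As $\sigma\to0$, the variable $(\|\vy\|-\tau)/\sigma$ converges in distribution to $\cN(0,1)$, and so its median tends to zero. Hence the left-hand side of \eqref{eq:tail} tends to $2(1-\Phi(t))$. \qed

\subsection{Proof of Theorem~\ref{thm:four}}

We first prove a deterministic inequality. Its last term is affine in the data and will have non-positive expectation.

\begin{lemma}
\label{lem:four}
Let $\omega=4-2\sqrt2$. Let $S$ be symmetric with $0\preceq S\preceq I$, let $a\ge0$, and let $\vu,\vv$ be unit vectors. If $\vx=(I-S+aS)\vu$, then
\[ \|\vu-\vv\|^2\le4\|\vx-\vv\|^2+2\omega\,\vv^\T(I-S)(\vx-S\vv). \]
\end{lemma}

\begin{proof}
We will use $8\omega-\omega^2=8$ and $1<\omega<3/2$. Set $\alpha=2(1-a)$ if $a\le1$, and $\alpha=1/a-1$ if $a>1$. We add $\alpha(\|\vu\|^2-\|\vv\|^2)=0$ to the right-hand side and diagonalize $S$. It then suffices to show, for $s\in[0,1]$, $b=1-s$ and $t=b+as$, that the quadratic form
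\[ 4(tu-v)^2-(u-v)^2+2\omega bv(tu-sv)+\alpha(u^2-v^2) \]
in $(u,v)\in\bR^2$ is non-negative. This form equals $f_1u^2-2f_2uv+f_3v^2$, where
\[ f_1=4t^2-1+\alpha,\qquad f_2=(4-\omega b)t-1,\qquad f_3=3-\alpha-2\omega bs. \]
Since $f_3\ge1-\omega/2>0$, we need only show that $\Delta:=f_1f_3-f_2^2\ge0$.

\emph{Case $a\le1$.} Let $\nu=1-a$, so that $t=a+b\nu$. Using $a+\nu=1$,
\begin{align*}
f_1&=(4b^2+1)\nu^2+8b\,\nu a+3a^2,\\
f_2&=(4b-\omega b^2-1)\nu+(3-\omega b)a,\\
f_3&=(1-2\omega bs)\nu+(3-2\omega bs)a.
\end{align*}
Expanding $f_1f_3-(\nu+a)f_2^2$ gives $\Delta=c_0\nu^3+c_1\nu^2a+c_2\nu a^2+c_3a^3$, with
\begin{align*}
c_0&=(8-2\omega)b-12b^2+8b^4=8b\,(b-1/\sqrt2)^2(b+\sqrt2),\\
c_1&=c_0+8-(16+2\omega)b+(8-2\omega)b^2+16b^3,\\
c_2&=-2\omega b+(8-4\omega)b^2+16b^3,\\
c_3&=(8-2\omega)b^2.
\end{align*}
Thus $c_0\ge0$, $c_2\ge-3b$ and $c_3\ge5b^2$. Since $16b^3-12b+4=4(2b-1)^2(b+1)\ge0$, we also have $c_1\ge4-7b+5b^2\ge1$. As a result,
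\[ \Delta\ge a\,(\nu^2-3\nu ba+5b^2a^2)\ge0. \]

\emph{Case $a>1$.} Let $z=-\alpha=1-1/a\in(0,1)$. Then $(1-z)t=1-zb$, and
\[ t=1+sz/(1-z)\ge1+sz+sz^2. \]
Since $4f_3-(4-\omega b)^2=8b^2-4(1-z)$,
\begin{align*}
\Delta&=\big(8b^2-4(1-z)\big)t^2+2(4-\omega b)t-1-(1+z)f_3\\
&=8b^2t^2+4zbt+(4-2\omega b)t-(2+z)^2+2\omega bs(1+z).
\end{align*}
We use $t\ge1$ in the first two terms, and $t\ge1+sz+sz^2$ in the third, whose coefficient is positive. The terms linear in $z$ cancel, and
\begin{align*}
\Delta&\ge(8-2\omega)b^2+z^2\big(3-(4+2\omega)b+2\omega b^2\big)\\
&\ge z^2(8b^2-7b+3)\ge0.\qedhere
\end{align*}
\end{proof}

We now prove the theorem. Let $\vu=\vh/\tau$ and $\vv=\vh^*/r$. Expanding the squares gives
\begin{equation}
\label{eq:polar}
\|\vh-\vh^*\|^2=(\tau-r)^2+\tau r\|\vu-\vv\|^2.
\end{equation}
With $M'=(\tau/r)M=\beta(A-\lambda_1I)$, Eq.~\eqref{eq:kkt} reads $(M'+(\tau\mu/r)I)\vu=\vy/r$. Fix $w\ge1$, and let
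\[ S=w(M'+wI)^{-1},\qquad a=\frac{\tau\mu}{rw},\qquad\vx=(M'+wI)^{-1}\vy/r. \]
Then $\vx=(I-S+aS)\vu$, so Lemma~\ref{lem:four} applies to every realization of $\vy$. The matrix $S$ is deterministic and $\bE\vx=S\vv/w$. Hence,
\[ \bE\big[\vv^\T(I-S)(\vx-S\vv)\big]=(1/w-1)\,\vv^\T(I-S)S\vv\le0, \]
and therefore
\[ \bE\|\vu-\vv\|^2\le4\,\bE\|\vx-\vv\|^2. \]
For $w=1+\beta\lambda_1$, the right-hand side is $4U(\beta)/r^2$, and \eqref{eq:polar} gives \eqref{eq:four}. For $w=1$, it is
\[ 4\|(I-S_\beta)\vv\|^2+4\tr(S_\beta\Sigma S_\beta)/r^2. \]
Since $4m^2/(1+m)^2\le m$ for $m\ge0$, the first term is at most $\vv^\T M'\vv\le\beta(C_h-\lambda_1)$. Together with \eqref{eq:polar}, this proves \eqref{eq:explicit}.

For optimality, let $\vh^*\in\ker A$, $\tau=r$ and $\vy=\chi\vh^*$. Here $\chi$ equals $-\epsilon$ with probability $\epsilon\in(0,1)$ and $(1+\epsilon^2)/(1-\epsilon)$ otherwise, so that $\bE\chi=1$. By \eqref{eq:kkt}, MAVR returns $\mathrm{sign}(\chi)\vh^*$ with gap $|\chi|>0$, whereas unconstrained MAVR returns $\vy$. Thus,
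\[ \cR=4\epsilon r^2,\qquad U(\gamma)=r^2\Var\chi=\epsilon r^2(1+\epsilon)^2/(1-\epsilon), \]
and $\cR/U(\gamma)\to4$ as $\epsilon\to0$. \qed

\subsection{Proof of Corollary~\ref{cor:multi}}

In both parts, row $i$ of $E$ has one random entry. It lies in the column of the true class and equals $\chi_i-p$, where $\chi_i$ indicates whether point $i$ is labeled.

(a) Here $p=l/n$ and $r=l/\sqrt n$. The covariance matrix of $(\chi_1,\ldots,\chi_n)$ is
\[ \frac{np(1-p)}{n-1}\Big(I_n-\frac1n\boldsymbol{1}\boldsymbol{1}^\T\Big)\preceq pI_n. \]
Since $S_\beta=I_c\otimes S_Q$ with $S_Q=(I_n+\beta(Q-\lambda_1I_n))^{-1}$, we get $\tr(S_\beta\Sigma S_\beta)\le p\tr(S_Q^2)$. If point $i$ is misclassified, some other entry in row $i$ of $\sqrt nH/\tau$ is at least the entry of the true class. That row is then at squared distance at least $1/2$ from row $i$ of $Y^*=\sqrt nH^*/r$. The misclassified fraction is therefore at most $2\|H/\tau-H^*/r\|_\Fro^2$. The claim follows from \eqref{eq:explicit} with $C_h=V(Y^*)$, because $p/r^2=1/l$.

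(b) The noise is independent, and $\tr(G_m\Sigma G_m)=p(1-p)\,d(m)/(cm^2)$. This diverges as $m\to0$, so $\bar\mu$ exists, and $R(\bar\mu)\ge p(1-p)d_Q/\bar\mu^2$. Every random entry has $\sigma_k^2=p(1-p)$ and $\Var(e_k^2)/\sigma_k^2=(1-2p)^2\le1$. Hence $\kappa^2\le6p(1-p)+\max_kL_{kk}$, and dividing \eqref{eq:error} by $\sqrt{R(\bar\mu)}$ completes the proof. \qed

\end{document}
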